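# A short proof of the cost reduction bound for variable budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Poss's bound on the cost reduction obtained when a fixed budget of uncertainty $\Gamma=\gamma(n)$ is replaced by a non-decreasing function $\gamma$ of the cardinality of the solution. The proof moves one worst-case scenario towards the nominal cost vector, without rounding the budgets or comparing individual deviations. As in the original argument, the optimal solution must have a non-negative nominal cost and a cardinality of at least some threshold. Provided that $\gamma(j)/j$ is non-increasing from this threshold on, which is weaker than the original condition, the ratio of the optimal costs is at least $\gamma(\lceil\Gamma\rceil)/\lceil\Gamma\rceil$. This implies the original bound $(\gamma(\lceil\Gamma\rceil)-1)/\lceil\Gamma\rceil$, and we show that both are asymptotically tight for square-root budget functions. When the threshold is at most $\Gamma$, the same argument gives the exact worst-case ratio.

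*Keywords:* Robust optimization; Combinatorial optimization; Variable budgeted uncertainty; Price of robustness.

## 1. Introduction

A combinatorial optimization problem is specified by a nonempty set $X\subset\{0,1\}^n$ and a nominal cost vector $\bar c\in\mathbb R^n$:

$$CO\quad\equiv\quad\min_{x\in X}\bar c^Tx .$$

To model uncertain costs, fix a vector of deviations $\hat c\in\mathbb R^n$ and associate with each $\delta\in[0,1]^n$ the scenario $c(\delta)$ with components $\bar c_i+\delta_i\hat c_i$. In the model of Bertsimas and Sim (2003, 2004), a budget $t\ge0$ allows the scenarios

$$\mathbf U^t:=\Big\{c(\delta):\ \delta\in[0,1]^n,\ \sum_i\delta_i\le t\Big\},$$

and the robust problem with budget $\Gamma$ is

$$CO^\Gamma\quad\equiv\quad\min_{x\in X}\ \max_{c\in\mathbf U^\Gamma}c^Tx .$$

A budget calibrated on all $n$ coefficients overprotects solutions that use few of them. Poss (2013a) therefore lets the budget be a function $\gamma$ of the cardinality $\|x\|=\sum_i x_i$. With $\mathcal U^\gamma(x):=\mathbf U^{\gamma(\|x\|)}$, this leads to

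$$CO^\gamma\quad\equiv\quad\min_{x\in X}\ \max_{c\in\mathcal U^\gamma(x)}c^Tx .$$

More general decision-dependent uncertainty sets have since been studied by Nohadani and Sharma (2018), among others.

Let $z(\cdot)$ denote the optimal cost of a problem, and take $\Gamma=\gamma(n)$. Theorem 1 of Poss (2013b) limits what can be saved by passing from $CO^\Gamma$ to $CO^\gamma$. It assumes that, for some positive integer $\underline k$,

$$\frac{\gamma(j)-1}{j}\ \text{ is non-increasing for }\ \underline k\le j\le n, \tag{1}$$

and that the optimal solution of $CO^\gamma$ has cardinality at least $\underline k$. Its conclusion is

$$\frac{z(CO^\gamma)}{z(CO^\Gamma)}\ \ge\ \frac{\gamma(\lceil\Gamma\rceil)-1}{\lceil\Gamma\rceil}. \tag{2}$$

The theorem also asserts that (2) is asymptotically tight in $n$, on instances with zero nominal costs and unit deviations, for the budget function

$$\alpha(j)=K\sqrt j,\qquad K=(-2\ln\epsilon)^{1/2},$$

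where $\epsilon\in(0,1)$ is fixed.

Throughout, $x^*$ denotes an optimal solution of $CO^\gamma$, we write $m=\lceil\Gamma\rceil$, and we assume the following unless stated otherwise:

1. The function $\gamma:\{0,\dots,n\}\to\mathbb R_+$ is non-decreasing, and $\Gamma=\gamma(n)$ satisfies $0<\Gamma\le n$.
2. $\bar c^Tx^*\ge0$ and $z(CO^\Gamma)>0$.

This is the setting of the original proof. The restriction $0<\Gamma\le n$ only says that the right-hand side of (2) is defined. The inequality $\bar c^Tx^*\ge0$ is not written in Poss's statement, but it is used in the step following his (A.1), and Example 1 below shows that (2) can fail without it. Given this inequality, $z(CO^\Gamma)\ge z(CO^\gamma)\ge\bar c^Tx^*\ge0$, so $z(CO^\Gamma)>0$ only says that the left-hand side of (2) is defined. We do not need Poss's further assumption that $\gamma(\|x\|)\le\|x\|$ on $X$.

### 1.1. Contributions and structure of the paper

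The only earlier proof of (2) that we know is in the appendix of Poss (2013b). Our comparison and numbering refer to that preprint; we have not consulted the journal version (Poss, 2014). That proof rounds one budget down and the other up, so that the two worst-case scenarios are described by sets of indices. It then chooses these sets to be nested, normalizes by the smallest deviation in the smaller set, and estimates the resulting quotient of sums in two steps. The rounding is responsible for the term $-1$ in (1) and (2).

In Section 2 we replace all these steps by the identity

$$c(\rho\delta)=(1-\rho)\,\bar c+\rho\,c(\delta).$$

We use only one worst-case scenario and never have to determine it. Since the budgets are not rounded, the term $-1$ disappears from the bound, and it is enough to assume that

$$\frac{\gamma(j)}{j}\ \text{ is non-increasing for }\ \underline k\le j\le n. \tag{3}$$

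Condition (1) implies (3), as one sees by adding the decreasing function $1/j$.

We keep three ingredients from Poss (2013b): evaluating both models at $x^*$, distinguishing whether $\|x^*\|\ge m$, and the instances that show tightness. Scaling is a standard way to compare uncertainty sets, and related arguments are used for other approximation guarantees by El Housni and Goyal (2018) and Goerigk and Khosravi (2022). Our use of it is also a special case of the usual proof that the value of a linear maximization problem is concave in its right-hand side. Our contribution is to observe that this device proves, and sharpens, the cost reduction bound.

Section 2 contains the whole proof and relies on no outside result. Section 3 derives two by-products: the exact worst-case ratio when $\underline k\le\Gamma$, and a bound valid for nominal costs of either sign. Section 4 concludes.

## 2. Main properties

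### 2.1. Scaling a worst-case scenario

We first turn a scenario of the fixed-budget model into a scenario of the variable-budget model.

**Lemma 1.** *Let $k=\|x^*\|$, and let $\rho\in[0,1]$ satisfy $\rho\min(k,\Gamma)\le\gamma(k)$. Then*

$$z(CO^\gamma)\ \ge\ (1-\rho)\,\bar c^Tx^*+\rho\,z(CO^\Gamma)\ \ge\ \rho\,z(CO^\Gamma). \tag{4}$$

*Proof.* Let $c(\delta)$ maximize $c^Tx^*$ over $\mathbf U^\Gamma$. Since $x^*\in X$, we have $c(\delta)^Tx^*\ge z(CO^\Gamma)$. Setting $\delta_i=0$ whenever $x_i^*=0$ leaves $c(\delta)^Tx^*$ unchanged, so we may assume that $\sum_i\delta_i\le\min(k,\Gamma)$. Then $\rho\delta\in[0,1]^n$ and $\sum_i\rho\delta_i\le\gamma(k)$. Hence $c(\rho\delta)\in\mathcal U^\gamma(x^*)$, and

$$z(CO^\gamma)\ \ge\ c(\rho\delta)^Tx^*\ =\ (1-\rho)\,\bar c^Tx^*+\rho\,c(\delta)^Tx^* .$$

This gives the first inequality. The second follows from $\bar c^Tx^*\ge0$. □

### 2.2. Cost reduction

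For $1\le k\le n$, a *unit instance of order $k$* has $\bar c=0$, $\hat c_i=1$ for all $i$, and a feasible set $X\subset\{x:\|x\|\ge k\}$ that contains a vector of cardinality $k$. In such an instance, the worst-case cost of $x$ under budget $t$ is $\min(\|x\|,t)$. Both robust objectives are thus non-decreasing in $\|x\|$, so that

$$z(CO^\gamma)=\min(k,\gamma(k)),\qquad z(CO^\Gamma)=\min(k,\Gamma). \tag{5}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\gamma$ satisfies (1) or merely (3), and that $\|x^*\|\ge\underline k$. Then, with $m=\lceil\Gamma\rceil$,*

$$\frac{z(CO^\gamma)}{z(CO^\Gamma)}\ \ge\ \frac{\gamma(m)}{m}\ >\ \frac{\gamma(m)-1}{m}. \tag{6}$$

*Both bounds are asymptotically tight for $\gamma=\alpha$: on unit instances of order $m$, each bound divided by the left-hand side tends to $1$ as $n\to\infty$.*

*Proof.* Let $k=\|x^*\|$ and $\rho=\gamma(m)/m$. Since $0\le\gamma(m)\le\Gamma\le m$, we have $\rho\in[0,1]$. Moreover:

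- if $k\ge m$, then $\rho\Gamma\le\gamma(m)\le\gamma(k)$, because $\gamma$ is non-decreasing;
- if $k<m$, then $\rho k\le\gamma(k)$, by (3).

Lemma 1 therefore applies and gives (6).

On a unit instance of order $m$, the left-hand side of (6) equals $\gamma(m)/\Gamma$ by (5). For $\gamma=\alpha$, dividing the two bounds by this value gives

$$\frac{\Gamma}{m}\qquad\text{and}\qquad\frac{\Gamma}{m}\left(1-\frac1{K\sqrt m}\right).$$

Both tend to $1$, because $\Gamma=K\sqrt n\to\infty$ and $m=\lceil\Gamma\rceil$. □

For large $n$, these tight instances meet all the hypotheses of the original theorem as well as ours. Indeed, differentiating $Kj^{-1/2}-j^{-1}$ shows that $\alpha$ satisfies (1) with $\underline k=\lceil4/K^2\rceil$, and eventually $m\ge\underline k$. For $n\ge K^2$ we also have $K^2\le\Gamma\le n$, so that $\alpha(j)\le j$ for all $j\ge m$.

Poss states tightness through the difference between the two sides of (2). That difference tends to zero by Theorem 1, since the ratio of the optimal costs is at most $1$. The explicit rate found in his proof is recovered in Appendix A.

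## 3. Further consequences

### 3.1. Exact worst-case ratio

Poss (2013b, (A.8)) computes the smallest ratio attained on unit instances. A different choice of $\rho$ in Lemma 1 shows that no other instance does worse.

**Proposition 1.** *Fix $n$ and a function $\gamma$ that satisfies Assumption 1 and (3), with $\underline k\le\ell:=\lfloor\Gamma\rfloor$. Over all instances that satisfy Assumption 2 and $\|x^*\|\ge\underline k$, the minimum of $z(CO^\gamma)/z(CO^\Gamma)$ is*

$$\rho^*=\min\left(\frac{\gamma(\ell)}{\ell},\ \frac{\gamma(m)}{\Gamma}\right).$$

*Proof.* We have $0\le\rho^*\le\gamma(m)/\Gamma\le1$. The integer $k=\|x^*\|$ satisfies $k\ge m$ or $k\le\ell$. In the first case, $\rho^*\Gamma\le\gamma(m)\le\gamma(k)$. In the second, $\rho^*k\le k\gamma(\ell)/\ell\le\gamma(k)$ by (3). Lemma 1 shows that the ratio is at least $\rho^*$.

Conversely, unit instances of orders $\ell$ and $m$ satisfy the hypotheses. By (5), their ratios are $\min(1,\gamma(\ell)/\ell)$ and $\gamma(m)/\Gamma\le1$, and the smaller of these is $\rho^*$. □

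In particular, the bound $\gamma(m)/m$ is attained exactly when $\Gamma$ is an integer and $\Gamma\ge\underline k$.

### 3.2. Nominal costs of arbitrary sign

The following example shows that the sign condition in Assumption 2 cannot be omitted, either from Theorem 1 or from the original statement.

**Example 1.** *Let $n=16$ and $\gamma(j)=\sqrt j$, so that $\Gamma=4$ and (1) holds with $\underline k=4$. Take $X=\{x\in\{0,1\}^{16}:\|x\|=4\}$, with $\bar c_i=-1/2$ and $\hat c_i=1$ for all $i$. Then $z(CO^\gamma)=-2+2=0$ and $z(CO^\Gamma)=-2+4=2$. The ratio is $0$, whereas the right-hand side of (2) is $1/4$.*

The bound does survive for the price of robustness, that is, the excess of the robust cost over the nominal optimum.

**Corollary 1.** *Under the hypotheses of Theorem 1, but without Assumption 2,*

$$z(CO^\gamma)-z(CO)\ \ge\ \frac{\gamma(m)}{m}\,\big(z(CO^\Gamma)-z(CO)\big).$$

*Proof.* Assumption 2 was used neither for the first inequality in (4) nor to check that $\rho=\gamma(m)/m$ meets the conditions of Lemma 1. Substitute $\bar c^Tx^*\ge z(CO)$ in that inequality and subtract $z(CO)$ from both sides. □

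## 4. Conclusion

The cost reduction bound follows from one observation. A worst-case deviation for the fixed budget, once restricted to the support of $x^*$ and multiplied by $\gamma(m)/m$, fits within the variable budget. This proves Poss's theorem with a weaker condition on $\gamma$ and a larger constant, and a change of the multiplier gives the best possible constant when $\underline k\le\Gamma$.

## References

Bertsimas, D., Sim, M., 2003. Robust discrete optimization and network flows. Mathematical Programming 98, 49–71.

Bertsimas, D., Sim, M., 2004. The price of robustness. Operations Research 52, 35–53.

El Housni, O., Goyal, V., 2018. On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163.

Goerigk, M., Khosravi, M., 2022. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499.

Nohadani, O., Sharma, K., 2018. Optimization under decision-dependent uncertainty. arXiv:1611.07992.

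Poss, M., 2013a. Robust combinatorial optimization with variable budgeted uncertainty. 4OR 11 (1), 75–92.

Poss, M., 2013b. Robust combinatorial optimization with cost uncertainty. Preprint, Optimization Online, 2013/02/3768.

Poss, M., 2014. Robust combinatorial optimization with variable cost uncertainty. European Journal of Operational Research 237 (3), 836–845.

## Appendix A. Rate of convergence

The proof in Poss (2013b) bounds the additive gap in (2) by $2/(\Gamma+1)$ for $\gamma=\alpha$. The same estimate holds for every $\gamma$ that satisfies Assumption 1 with $\Gamma\ge1$. On a unit instance of order $m$, the ratio of the optimal costs is $r=\gamma(m)/\Gamma\le1$. Writing $\theta=m-\Gamma\in[0,1)$, we obtain

$$r-\frac{\gamma(m)-1}{m}\ =\ \frac{1+\theta r}{\Gamma+\theta}\ \le\ \frac{1+\theta}{\Gamma+\theta}\ \le\ \frac{2}{\Gamma+1},$$

where the last inequality is equivalent to $(1-\theta)(\Gamma-1)\ge0$.
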